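# Offline Mean-Field Equilibria without a Feature Class: What Larger Snapshots Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

In many large-population games, an agent is affected by the others only through the population average of a feature map. The existing offline guarantee for such games places this map in a known finite class and pays the log-size of that class in logged episodes. If the map is arbitrary, it requires about as many episodes as the number $S$ of state–action pairs, however many agents are sampled per episode. *Can larger population snapshots replace prior knowledge of the representation, and at what exchange rate?* We show that the rate is quadratic. With $K$ sampled agents per episode and stage, an unrestricted feature map costs $\widetilde O(S/K^2)$ episodes at fixed accuracy, and no learner does better. For one-step games with $N$ episodes, the resulting Nash gap $(S/NK^2)^{1/4}$ is minimax optimal up to logarithms when $N$ and $K^2$ are small compared with $S$. In particular, a covered equilibrium in a small policy class can be found from $\widetilde O(\sqrt S)$ observations, far too few to estimate the feature map. Our algorithm counts collisions between snapshots, builds surrogate populations with the same geometry as the logged ones, and plans as if the surrogates were exact.

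## 1 Introduction

A mean-field game summarizes a large population by its law on state–action pairs. Makkar et al. (2026) proposed a further compression, in which rewards and transitions see this law only through the mean of an unknown feature map $f^\star$. Their learner receives $N$ logged trajectories, each accompanied by snapshots of $K$ other agents. For a finite model class $\Theta$, and under a coverage condition, they prove a Nash gap of order
$$
\sqrt{\log|\Theta|/N}+1/\sqrt K .
$$

In this bound, episodes pay for the model class, while snapshots only remove noise from the model's input. If nothing is known about $f^\star$, then $\log|\Theta|$ is at least of order $S$, and so is the required $N$. This case arises naturally: their experiments train a generic encoder over a grid of values of $N$ and $K$. It leads to our question: *how many episodes does it cost to know nothing about the representation, and how does this cost depend on $K$?*

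One might guess $S/K$, since with fewer episodes most states never appear and $f^\star$ cannot be estimated. The answer is $S/K^2$. To evaluate a policy, it suffices to know how its population flow is positioned relative to the logged populations. That position is determined by inner products, which can be estimated from coincidences between snapshots long before any population law can be.

Our planning step follows Makkar et al. (2026) and Zhang et al. (2023). Our estimation step is closest to work on unbalanced low-rank matrices (Florescu and Perkins, 2016; Cai et al., 2021), where the same threshold governs subspace recovery. Here the logged populations need not have low rank. Moreover, the goal is to evaluate new policies whose flows depend on the unknown map.

### 1.1 Contributions

1. We give an **offline algorithm that needs no feature class**, for any horizon. At fixed accuracy, with the other problem parameters fixed, it needs
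$$
N=\widetilde O\Big(1+\log|\mathcal G|+\frac{\log|\Pi_0|}{K}+\frac{S}{K^2}\Big)
$$
episodes once $K$ exceeds a logarithmic factor. Here $\mathcal G$ is the class of reward and transition heads, and $\Pi_0$ is the class of candidate policies (Theorem 1).
2. We prove a **matching lower bound** of order $(S/NK^2)^{1/4}$ on the Nash gap. It holds even when the head is known and each episode is played at equilibrium with probability $1/4$ (Theorem 2).
3. We show that the **other two terms are also necessary** (Proposition 3). Snapshots therefore discount heads, policies and features by factors of $1$, $K$ and $K^2$ respectively.

### 1.2 Notation

The state and action spaces $\mathcal X,\mathcal A$ are finite, $\mathcal Y=\mathcal X\times\mathcal A$, and $S=|\mathcal Y|$. Stages are $h=0,\dots,H-1$, the initial law is known, and $\Pi$ is the set of Markov policies. We write $\nu f=\mathbb E_\nu f$ and use $|\cdot|$ for Euclidean norms. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms.

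## 2 Mean-Field Games with Unrestricted Representations

### 2.1 Heads, features and flows

A *head* $g$ consists of rewards $r_h^g(y,m)\in[0,1]$ and kernels $T_h^g(\cdot\mid y,m)$, where $m\in\mathbb R^d$. Substituting a path $z=(z_0,\dots,z_{H-1})$ for $m$ gives an MDP $(g,z)$. Let $\nu_h^{g,z,\pi}$ be the stage-$h$ state–action law of a policy $\pi$ in this MDP.

A *model* is a pair $\theta=(f,g)$ with $f_h:\mathcal Y\to\mathbb R^d$. When the population plays $\eta$, the representation path is the solution of
$$
z_h=\nu_h^{g,z,\eta}f_h,\qquad h=0,\dots,H-1. \tag{1}
$$
It exists and is unique because the right side involves only $z_0,\dots,z_{h-1}$. Let $J_\theta(\pi;\eta)$ be the value of $\pi$ in the resulting MDP, and set
$$
\operatorname{Gap}_\theta(\eta)=\sup_{\pi\in\Pi}J_\theta(\pi;\eta)-J_\theta(\eta;\eta).
$$
For the true model $\theta^\star=(f^\star,g^\star)$ we drop the subscript and write $\nu_h^\eta$ for the population flow.

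### 2.2 Assumptions

**Assumption 1 (Heads).** The head $g^\star$ belongs to a known finite class $\mathcal G$. For every head in $\mathcal G$, rewards and kernels are $L$-Lipschitz in $m$, the latter in total variation. They depend on $m$ only through its projection onto the ball of radius $B$, where $LB\ge1$. All transition probabilities lie in $\{0\}\cup[\tau,1]$ for some $\tau>0$.

These are the conditions of Makkar et al. (2026), with heads extended beyond the ball by projection.

**Assumption 2 (Reference laws).** There are known laws $\lambda_h$ on $\mathcal Y$, with $\lambda_h(y)\ge1/(2S)$, such that $\nu_h^{g,z,\pi}\le C\lambda_h$ for all $g\in\mathcal G$ and all $z,\pi,h$.

This is coverability in the sense of Xie et al. (2023). The lower bound on $\lambda_h$ can be arranged by mixing with the uniform law and doubling $C$. For $H=1$ the assumption always holds with $C=2|\mathcal A|$. If the heads share their transition supports, it holds with $C=2(|\mathcal A|/\tau)^H$ (App. A.6). Neither constant depends on $|\mathcal X|$.

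**Assumption 3 (Features).** The map $f^\star$ belongs to
$$
\mathcal F=\{f:\ \mathbb E_{\lambda_h}|f_h|^2\le B^2\text{ for all }h\}.
$$

This set contains every feature map bounded by $B$. We put $\Theta=\mathcal F\times\mathcal G$.

## 3 Offline Learning Framework

### 3.1 Offline data

We use the observation model of Makkar et al. (2026). In episode $n\le N$, the population plays an unobserved policy $\rho_n$, drawn independently from an unknown law $\mathfrak p$. Write $\nu_{n,h}=\nu_h^{\rho_n}$.

The learner sees the trajectory $(Y_{n,h},R_{n,h},X_{n,h+1})_h$ of one agent playing $\rho_n$, where $R_{n,h}=r_h^{g^\star}(Y_{n,h},\nu_{n,h}f_h^\star)$. At each stage it also sees a snapshot of $K\ge2$ independent draws from $\nu_{n,h}$. Given $\rho_n$, the snapshots are independent of the trajectory.

### 3.2 Candidate policies

The learner searches a class $\Pi_0\subseteq\Pi$, while deviations range over all of $\Pi$. We measure distance between policies by the largest total variation distance over stages and states. Let $\Gamma$ be the log covering number of $\Pi_0$ at radius $1/(HSK)$. Then $\Gamma\le\log|\Pi_0|$, and $\Gamma=\widetilde O(HS)$ for $\Pi_0=\Pi$.

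A small class can be built without knowing $f^\star$. The softmax responses to the MDPs $(g,z)$ at temperature $t$ have $\Gamma\le\log|\mathcal G|+\widetilde O(dH)$. For every model, one of them has gap at most $tH\log|\mathcal A|$ (App. A.6).

### 3.3 Learning algorithm

Fix a stage and suppress $h$. We work in $L^2(\lambda)$, with norm $\|\cdot\|$, and identify each law with its density. Let $\mathcal D$ be the set of probability densities bounded by $C$. Let $\mathcal Q\subseteq\mathcal D$ consist of the densities of $\nu_h^{g,z,\eta}$, over all $z$, $g\in\mathcal G$ and $\eta\in\Pi_0$. For $q\in\mathcal D$, put $u_q=q/\|q\|$ and let $P_q$ be the orthogonal projection onto $q^\perp$.

The logged densities $p_n=\nu_n/\lambda$ define an operator
$$
U:\mathbb R^N\to L^2(\lambda),\qquad Uw=N^{-1/2}\sum_n w_np_n .
$$
Its adjoint maps a scalar feature $f$ to the scaled list of logged representations $N^{-1/2}(\nu_nf)_n$.

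Split each snapshot into two halves of size $k=\lfloor K/2\rfloor$. Their empirical densities $\widehat p_n,\widehat p_n'$ define operators $\widehat U,\widehat U'$ in the same way. Inner products across the halves are weighted collision counts:
$$
\langle\widehat p_n,\widehat p'_{n'}\rangle=\frac1{k^2}\sum_{i,j\le k}\frac{\mathbf 1\{y_{ni}=y'_{n'j}\}}{\lambda(y_{ni})}.
$$
For the operator $V$ of any $N$-tuple in $\mathcal D$, define
$$
D(V)=\sup_{q\in\mathcal Q,\ |w|\le1}\Big\{\big|\langle (V-\widehat U)w,u_q\rangle\big|+\Big|\,\|P_qVw\|-\langle P_q\widehat Uw,\widehat U'w\rangle_+^{1/2}\Big|\Big\}.
$$

Finally, write $\Phi_h^g(y,m)=(r_h^g(y,m),T_h^g(\cdot\mid y,m))$ for the prediction of a head. Its label is $O_{n,h}=(R_{n,h},\mathbf 1_{X_{n,h+1}})$. Both lie in $\mathbb R^{1+|\mathcal X|}$.

> **Algorithm 1: Planning with surrogate populations**
>
> **Input:** the data and tolerances $\beta,\varepsilon_{\rm opt}$.
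>
> 1. At each stage, using only the snapshots, choose laws $\widetilde\nu_{1,h},\dots,\widetilde\nu_{N,h}$ with densities in $\mathcal D$ whose operator $\widetilde U$ minimizes $D$.
> 2. For $\theta=(f,g)$, set $\widehat{\mathcal R}(\theta)=\frac1N\sum_{n,h}|O_{n,h}-\Phi_h^g(Y_{n,h},\widetilde\nu_{n,h}f_h)|^2$.
> 3. Form $\mathcal C=\{\theta\in\Theta:\widehat{\mathcal R}(\theta)\le\inf_\Theta\widehat{\mathcal R}+\beta\}$.
> 4. Return an $\varepsilon_{\rm opt}$-minimizer $\widehat\eta\in\Pi_0$ of $\sup_{\theta\in\mathcal C}\operatorname{Gap}_\theta(\eta)$.

## 4 Provable Equilibrium Learning without a Feature Class

Fix $\delta\in(0,1)$ and define
$$
\ell=\log\frac{2HSNKLB}{\delta},\qquad
\varepsilon_{N,K}=\frac1K+\sqrt{\frac{dH+\log|\mathcal G|+\Gamma/K+S/K^2}{N}},\qquad
\gamma^2=C^2\ell\,\varepsilon_{N,K}.
$$

### 4.1 Geometry from collisions

The surrogates need not be close to the logged populations. They do, however, reproduce their geometry relative to every candidate flow.

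**Proposition 1 (Surrogate geometry).** *With probability at least $1-\delta/2$, for all $h$, all $q\in\mathcal Q$ and all $|w|\le1$,*
$$
\big|\langle(\widetilde U-U)w,u_q\rangle\big|+\big|\,\|P_q\widetilde Uw\|-\|P_qUw\|\,\big|\lesssim\gamma. \tag{2}
$$

See App. A.2 for the proof.

### 4.2 Value transfer through twin models

The true model need not belong to $\mathcal C$. In its place we use a twin that depends on the policy being evaluated.

**Proposition 2 (Twin models).** *Suppose (2) holds. For every $\eta\in\Pi_0$ and $\theta=(f,g)\in\Theta$, there is $\theta'=(f',g)\in\Theta$ such that*
$$
J_{\theta'}(\cdot\,;\eta)=J_\theta(\cdot\,;\eta)
\qquad\text{and}\qquad
\frac1N\sum_n|\nu_{n,h}f_h-\widetilde\nu_{n,h}f_h'|^2\lesssim B^2\gamma^2\quad\text{for all }h.
$$
*The same holds with $\nu$ and $\widetilde\nu$ exchanged.*

The proof is in App. A.3. The values agree exactly, so passing to a twin creates no error for the population dynamics to amplify.

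### 4.3 Nash-gap guarantee

The prediction loss of Makkar et al. (2026) is
$$
\mathcal L(\theta)=\sum_h\mathbb E_{\rho\sim\mathfrak p}\,\mathbb E_{Y\sim\nu_h^\rho}\Big[(r_h^g-r_h^{g^\star})^2+\big|\sqrt{T_h^g}-\sqrt{T_h^{g^\star}}\big|^2\Big],
$$
where $g$ is evaluated at $(Y,\nu_h^\rho f_h)$ and $g^\star$ at $(Y,\nu_h^\rho f_h^\star)$. Let $\Theta_s=\{\theta\in\Theta:\mathcal L(\theta)\le s\}$. With the convention $0/0=0$, define
$$
\kappa(\eta;s)=\sup_{\pi\in\Pi}\ \sup_{\theta\in\Theta_s}\frac{(J_\theta(\pi;\eta)-J(\pi;\eta))^2}{\mathcal L(\theta)}.
$$
By their bound on logged Bellman residuals, this is at most $1+(H-1)^2$ times their coefficient $\kappa_{\rm uni}$ for the class $\Theta$.

**Theorem 1 (Nash gap without a feature class).** *Suppose Assumptions 1–3 hold. Let $\beta=c_1HL^2B^2\gamma^2$ for a sufficiently large absolute constant $c_1$, and let $s=6\beta/\tau$. With probability at least $1-\delta$,*
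$$
\operatorname{Gap}(\widehat\eta)-\varepsilon_{\rm opt}
\ \le\ \inf_{\eta\in\Pi_0}\sup_{\theta\in\Theta_s}\operatorname{Gap}_\theta(\eta)
\ \le\ \inf_{\eta\in\Pi_0}\Big\{\operatorname{Gap}(\eta)+2\sqrt{s\,\kappa(\eta;s)}\Big\}.
$$

The proof is in App. A.4. Suppose $H,d,L,B,C,\tau$ are fixed and $\Pi_0$ contains an equilibrium with bounded $\kappa$. Then
$$
\operatorname{Gap}(\widehat\eta)\le\varepsilon_{\rm opt}+\widetilde O\bigg(\frac1{\sqrt K}+\Big(\frac{1+\log|\mathcal G|+\Gamma/K+S/K^2}{N}\Big)^{1/4}\bigg). \tag{3}
$$
For small $\mathcal G$ and $\Pi_0$, taking $K\approx\sqrt S$ achieves any fixed accuracy with polylogarithmically many episodes.

**Remark 1 (Coverage).** Enlarging the model class can increase $\kappa$, but some coverage conditions do not depend on the class. Let $H=1$. Suppose that, with probability $p$, the logged policy is within distance $\epsilon$ of $\eta$ and gives every action probability at least $p'$. For $\theta\in\Theta_s$, one such policy has mean squared reward error at most $s/p$. Its density is within $\sqrt{2C\epsilon}$ of that of $\eta$. Hence
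$$
\sup_{\theta\in\Theta_s}\operatorname{Gap}_\theta(\eta)\le\operatorname{Gap}(\eta)+2\sqrt{s/(pp')}+4LB\sqrt{2C\epsilon}.
$$

## 5 Lower Bounds

All games in this section have $M$ equally likely states and four actions $(a,b)\in\{\pm1\}^2$. They satisfy our assumptions with $H=d=L=B=\tau=1$, uniform $\lambda$, and $C=4$. The learner may randomize and may output any policy in $\Pi$. Proofs are in App. A.5.

### 5.1 The cost of the feature map

**Theorem 2 (Feature lower bound).** *There is an absolute constant $c_0>0$ with the following property. Whenever $NK^2\le c_0M^2$, there is a family of instances with a single known head and $|\Pi_0|=2$ such that:*

1. *In each instance, some $\eta_\star\in\Pi_0$ is an equilibrium, is logged with probability $1/4$, and satisfies $\kappa(\eta_\star;s)\le4$ for all $s$.*
2. *For every learner there is an instance on which, with probability at least $1/3$,*
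$$
\operatorname{Gap}(\widehat\eta)\ge\frac1{60}\min\Big\{1,\Big(\frac{M}{NK^2}\Big)^{1/4}\Big\}.
$$

If $N\le c_0M$ and $K^2\le M$, the feature term dominates (3), so the two theorems agree up to logarithms. Since $NK\ge\sqrt{NK^2}$, the least total number of observations at a small fixed accuracy is $\widetilde\Theta(\sqrt M)$.

The construction uses an amplitude $\alpha\in(0,1]$, a hidden sign $\sigma$, and a hidden vector $v\in\{\pm1\}^M$:
$$
r(x,(a,b),m)=\frac12+\frac{\alpha b}{2\pi}\sin\frac{2\pi m}{\alpha}\quad(|m|\le1),
\qquad
f^\star(x,(a,b))=\frac{\sigma\alpha}{4}+\frac{a\,v(x)}2. \tag{4}
$$
The rewards split the episodes into two groups. In one group $a$ is uniform, and in the other it is tilted along $\pm v$. To choose $b$, the learner must decide which group is which.

**Remark 2 (The representation is not learned).** Take $\alpha=1$ and $N(K+1)\le M/4$. The data contain no information about $v$ on three quarters of the states. Yet the gap in (3) is small once $N$, $K$ and $NK^2/M$ exceed a polylogarithm.

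The plug-in algorithm of Makkar et al. (2026), run over all features bounded by one, fails in this regime. Changing $f$ on unobserved states leaves its empirical risk unchanged. Such changes move the representation of any policy across $[-1/2,1/2]$, a full period of the sine. Its planning objective is therefore the same for every data set.

### 5.2 The cost of policies and heads

**Proposition 3.** *There are two families of instances, each with $|\Pi_0|=2^M$ and an equilibrium in $\Pi_0$ satisfying $\kappa\le1$, on which every learner has worst-case expected gap at least $1/8$:*

1. *one with $|\mathcal G|=2$, whenever $N(K+1)\le M/2$;*
2. *one with $|\mathcal G|=2^M$, whenever $N\le M/2$.*

Thus the terms $\Gamma/K$ and $\log|\mathcal G|$ in (3) cannot be divided by further powers of $K$.

## 6 Related Work

**Offline and mean-field RL.** Zhang et al. (2023) minimize an upper confidence bound on the equilibrium gap over a policy class. Makkar et al. (2026) bring that principle to mean-field representations, and our data model, loss and notion of coverage come from them. Huang et al. (2024) study model-based mean-field learning with interactive data. These guarantees scale with the log-size of a function class.

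**Collisions and sublinear estimation.** Collision counts are a classical tool in distribution testing (Goldreich and Ron, 2000). Our lower bound adapts the random sign perturbations and second-moment argument of Paninski (2008). Kong and Valiant (2018) estimate the error of the best linear predictor from too few samples to learn it, a separation similar to Remark 2. Li et al. (2015) learn the mixing law itself from $K$-snapshots, a stronger goal than ours.

**Unbalanced matrices.** Estimating the Gram matrix of the shorter side of a matrix is an established method in bipartite block models (Feldman et al., 2015; Florescu and Perkins, 2016). Cai et al. (2021) show that the column space of a well-conditioned, incoherent, low-rank $N\times S$ matrix becomes recoverable at sampling rate about $(NS)^{-1/2}$. At sampling rate $K/S$, this is our threshold. We also use their split of the Gram error into linear and quadratic parts. Proposition 1 needs no rank or spectral-gap condition, and it holds uniformly after projecting out any candidate flow. That uniformity is what allows Proposition 2 to turn it into a statement about values.

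## 7 Conclusion and Future Work

Knowing nothing about the feature map costs about $S/K^2$ episodes, a factor $K$ fewer than are needed to estimate it.

Three limitations remain. First, Algorithm 1 is not computationally efficient. Second, we need reference laws, and we measure coverage over all of $\mathcal F$. Third, we have shown the dependence on accuracy to be optimal only for the feature term. When a small model class is available, the $N^{-1/2}$ rate of Makkar et al. (2026) is better than (3).

## References

- Cai, Li, Chi, Poor and Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*.
- Feldman, Perkins and Vempala (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NeurIPS*.
- Florescu and Perkins (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.
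- Goldreich and Ron (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- Huang, He and Krause (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*.
- Kong and Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Li, Rabani, Schulman and Swamy (2015). Learning arbitrary statistical mixtures of discrete distributions. *STOC*.
- Makkar, Unger, Kwon, Laurière, Vinitsky and Efroni (2026). Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.
- Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*.
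- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhang, Bai and Jiang (2023). Offline learning in Markov games with general function approximation. *ICML*.

## A Proofs and Additional Details

### A.1 Concentration tools

**Matrix Bernstein** (Tropp, 2012). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le R$. If $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$ have norm at most $v$, then
$$
\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
$$

**Convex distance** (Talagrand, 1995). Let $F$ be a function of independent variables $y=(y_i)$. Suppose that for each $y$ there are weights $c_i\ge0$ with $\sum c_i^2\le v$ and
$$
F(y)-F(y')\le\sum_{i:\,y_i\ne y_i'}c_i\qquad\text{for all }y'.
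$$
Then $\mathbb P(F\le0)\,\mathbb P(F\ge t)\le e^{-t^2/(4v)}$ for $t\ge0$.

**Vector contraction** (Maurer, 2016). Let $\varphi_n:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, let $\mathcal M\subset(\mathbb R^d)^N$ be bounded, and let $\epsilon_n,\epsilon_{nj}$ be independent uniform signs. Then
$$
\mathbb E\sup_{m\in\mathcal M}\sum_n\epsilon_n\varphi_n(m_n)\le\sqrt2L\,\mathbb E\sup_{m\in\mathcal M}\sum_{n,j}\epsilon_{nj}m_{nj}.
$$

### A.2 Proof of Proposition 1

Fix $h$ and condition on $\rho_1,\dots,\rho_N$. It suffices to prove (2) with failure probability $\delta/(2H)$. Write $\varepsilon=\varepsilon_{N,K}$, and let $E=\widehat U-U$ and $E'=\widehat U'-U$. These two operators are independent and identically distributed.

Every $p\in\mathcal D$ satisfies $0\le p\le C$ and $1\le\|p\|^2\le C$. Thus, for $|w|\le1$,
$$
\|Uw\|\le\sqrt C,\qquad\|Uw\|_\infty\le C,
$$
and likewise for $\widetilde U$. The left side of (2) is at most $3\sqrt C$, so we may assume $\gamma^2\le C$. We then have
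$$
C\ell\varepsilon\le1,\qquad \frac{1+\sqrt{S/N}}K\le\varepsilon. \tag{5}
$$

**Step 1: a bound for a fixed operator.** Let $e_y=\mathbf 1_y/\lambda(y)$. Then $\langle e_y,\psi\rangle=\psi(y)$ and $\|e_y\|^2\le2S$. Let $A$ be a fixed linear map from $L^2(\lambda)$ to a Euclidean space. We claim that, with probability at least $1-\delta/(12HS)$,
$$
\|AE\|\lesssim\sqrt{\frac{C\ell}{K}\Big(\|A\|^2+\frac{\|A\|_F^2}{N}\Big)}+\frac{\ell\max_y\|Ae_y\|}{K\sqrt N}. \tag{6}
$$

To see this, write $AE=\sum_{n,i}Z_{ni}$. The only nonzero column of $Z_{ni}$ is the $n$th, which equals $A(e_{y_{ni}}-p_n)/(k\sqrt N)$. These matrices are independent and centered, with norm at most $2\max_y\|Ae_y\|/(k\sqrt N)$. For every $\psi$,
$$
\mathbb E\langle e_{y_{ni}}-p_n,\psi\rangle^2\le\nu_n(\psi^2)\le C\|\psi\|^2 .
$$
Consequently
$$
\sum\mathbb EZ_{ni}Z_{ni}^*\preceq\frac CkAA^*,\qquad
\sum\mathbb EZ_{ni}^*Z_{ni}\preceq\frac{C\|A\|_F^2}{Nk}I.
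$$
The range of $A$ has dimension at most $S$, and $k\ge K/3$. Matrix Bernstein now gives (6).

If $Q$ is an orthogonal projection of rank at most $2N$, then (5) and (6) give, with the same probability,
$$
\|QE\|\lesssim\sqrt{C\ell\varepsilon}\le\min\{1,\gamma\}. \tag{7}
$$

**Step 2: the quadratic term.** Apply (6) to $E'$ with $A=I$, using $\ell\le K$. Also apply (7) to $E'$ with the projection onto each $e_y$. This gives
$$
\|E'\|^2\lesssim\frac{C\ell(1+S/N)}K,\qquad\max_y|E'^*e_y|\lesssim\sqrt S.
$$
Now condition on $E'$ and apply (6) with $A=E'^*$. Since $\|A\|_F^2\le N\|A\|^2$,
$$
\|E'^*E\|\lesssim\frac{C\ell\sqrt{1+S/N}}{K}+\frac{\ell\sqrt{S/N}}K\lesssim\gamma^2. \tag{8}
$$
We used $S+2$ events, whose total failure probability is at most $\delta/(4H)$.

**Step 3: the linear terms.** For $q\in\mathcal D$, let
$$
\Psi_q=\{P_qUw:|w|\le1\}\cup\{u_q\},\qquad
F_q=\max_{\psi\in\Psi_q}\big\{|E^*\psi|-c\gamma\|\psi\|\big\}.
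$$
The span of $\Psi_q$ has dimension at most $N+1$. By (7), an absolute constant $c$ ensures $\mathbb P(F_q\le0)\ge1/2$.

Since $\|u_q\|_\infty\le C$, each $\psi\in\Psi_q$ has $\|\psi\|_\infty\le2C^{3/2}$. Moreover,
$$
|E^*\psi|=\max_{|b|\le1}\frac1{k\sqrt N}\sum_{n,i}b_n\big(\psi(y_{ni})-\nu_n\psi\big).
$$
Let $\psi$ and $b$ attain $F_q$ at a given sample. The convex distance condition holds with weights $c_{ni}=4C^{3/2}|b_n|/(k\sqrt N)$, whose squares sum to at most $16C^3/(Nk)$. Hence
$$
\mathbb P(F_q\ge t)\le2\exp\big(-Nkt^2/(64C^3)\big). \tag{9}
$$

We next make this uniform in $q$. Cover $\Pi_0$ at radius $1/(HSK)$, and cover the ball of radius $B$ at radius $1/(HSKL)$ for each $z_h$. Together with the heads, these covers give a set of laws of log-size at most $\Gamma+\log|\mathcal G|+O(dH\ell)$. By coupling trajectories stage by stage, every law in $\mathcal Q$ is within $\ell_1$ distance $4/(SK)$ of this set.

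For laws $\nu,\nu'$ with densities $q,q'\in\mathcal D$,
$$
\|P_q-P_{q'}\|\le2\|u_q-u_{q'}\|\le4\|q-q'\|\le4\sqrt{2S}\,\|\nu-\nu'\|_1.
$$
Also $\|E\|\le2\sqrt{2S}$, $\|U\|\le\sqrt C$ and $\gamma\le\sqrt C$. It follows that $|F_q-F_{q'}|\lesssim CS\|\nu-\nu'\|_1$.

A union bound in (9) now shows that, with probability at least $1-\delta/(4H)$, for both $E$ and $E'$,
$$
\sup_{q\in\mathcal Q}F_q\lesssim C^{3/2}\sqrt{\frac{\Gamma+\log|\mathcal G|+dH\ell}{NK}}+\frac CK
\lesssim\frac{\gamma^2}{\sqrt C}\le\min\{\gamma,\gamma^2\}.
$$
Therefore, for all $q\in\mathcal Q$ and $|w|\le1$,
$$
|E^*u_q|\lesssim\gamma,\qquad|E^*P_qUw|\lesssim\gamma\|P_qUw\|+\gamma^2, \tag{10}
$$
and the same bounds hold for $E'$.

**Step 4: conclusion.** Put $x=\|P_qUw\|$ and $t=\langle P_q\widehat Uw,\widehat U'w\rangle$. Then
$$
t-x^2=\langle P_qUw,(E+E')w\rangle+\langle Ew,E'w\rangle-\langle Ew,u_q\rangle\langle E'w,u_q\rangle .
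$$
By (8) and (10), $|t-x^2|\lesssim\gamma x+\gamma^2$. If $x\ge\gamma$, then $|t_+^{1/2}-x|\le|t-x^2|/x\lesssim\gamma$. If $x<\gamma$, then $|t_+^{1/2}-x|\le|t-x^2|^{1/2}\lesssim\gamma$.

Together with the first bound in (10), this proves $D(U)\lesssim\gamma$. The logged densities lie in $\mathcal D$, so $D(\widetilde U)\le D(U)$. The triangle inequality gives (2). ∎

### A.3 Proof of Proposition 2

Let $z$ solve (1) for $\theta$ and $\eta$. Fix $h$, and let $q\in\mathcal Q$ be the density of $\nu_h^{g,z,\eta}$. Write one coordinate of $f_h$ as $\psi=cu_q+\phi$, where $c\in\mathbb R$ and $\phi\perp q$.

The set $\{\widetilde U^*\phi':\phi'\perp q,\ \|\phi'\|\le\|\phi\|\}$ is compact and convex. Its support function is $w\mapsto\|\phi\|\,\|P_q\widetilde Uw\|$. Its distance from $U^*\phi$ is therefore
$$
\sup_{|w|\le1}\big\{\langle\phi,P_qUw\rangle-\|\phi\|\,\|P_q\widetilde Uw\|\big\}\lesssim\gamma\|\phi\|,
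$$
by Cauchy–Schwarz and (2).

Choose $\phi'$ attaining this distance and set $\psi'=cu_q+\phi'$. Since (2) also gives $|(U-\widetilde U)^*u_q|\lesssim\gamma$, we obtain
$$
\|\psi'\|\le\|\psi\|,\qquad\langle\psi',q\rangle=\langle\psi,q\rangle,\qquad|U^*\psi-\widetilde U^*\psi'|\lesssim\gamma\|\psi\|.
$$
Define $f'$ by doing this for every coordinate and stage. The first relation gives $f'\in\mathcal F$. The second shows that $z$ also solves (1) for $(f',g)$, so the two models induce the same MDP under $\eta$. Squaring the third and summing over coordinates gives the error bound. The argument is symmetric in $U$ and $\widetilde U$. ∎

### A.4 Proof of Theorem 1

For arrays indexed by $(n,h)$, write $\|\cdot\|_N^2=\frac1N\sum_{n,h}|\cdot|^2$. Let $\Phi(\theta)$ be the array with entries $\Phi_h^g(Y_{n,h},\nu_{n,h}f_h)$, and define $\widetilde\Phi(\theta)$ likewise with $\widetilde\nu_{n,h}$. Put
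$$
\Phi^\star=\Phi(\theta^\star),\qquad\xi=O-\Phi^\star,\qquad\mathcal E(\theta)=\mathbb E\|\Phi(\theta)-\Phi^\star\|_N^2 .
$$
Each $\Phi_h^g$ has norm at most $\sqrt2$ and is $2L$-Lipschitz in $m$. For $p,p'\in\{0\}\cup[\tau,1]$ we have $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/\tau$. Hence $\mathcal L\le\mathcal E/\tau$.

**Uniform convergence.** Let $(\varphi_n,q_n)$ be independent pairs. Suppose $q_n\in\mathcal D$, and $\varphi_n:\mathbb R^d\to\mathbb R$ is $O(1)$-bounded and $O(L)$-Lipschitz. For $f:\mathcal Y\to\mathbb R^d$ with coordinates $f_j$, Cauchy–Schwarz gives
$$
\mathbb E\sup_{\|f\|\le B}\sum_{n,j}\epsilon_{nj}\langle f_j,q_n\rangle
\le B\Big(\sum_{j}\mathbb E\Big\|\sum_n\epsilon_{nj}q_n\Big\|^2\Big)^{1/2}\le B\sqrt{dNC}.
$$
Apply symmetrization, vector contraction and the bounded differences inequality to $\pm\varphi_n$. With probability at least $1-\delta'$,
$$
\sup_{\|f\|\le B}\Big|\frac1N\sum_n\big(\varphi_n(\langle f,q_n\rangle)-\mathbb E\varphi_n(\langle f,q_n\rangle)\big)\Big|
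\lesssim LB\sqrt{\frac{dC}N}+\sqrt{\frac{\log(2/\delta')}N}.
$$

We use this twice for each $h$ and $g$, with $\delta'=\delta/(4H|\mathcal G|)$.

- Take the logged densities and $\varphi_n(m)=|\Phi_h^g(Y_{n,h},m)-\Phi^\star_{n,h}|^2$.
- Take the surrogate densities and $\varphi_n(m)=\langle\xi_{n,h},\Phi_h^g(Y_{n,h},m)-\Phi_{n,h}^\star\rangle$. Here we condition on all $\rho_n$, all snapshots, and $(Y_{n,h})_n$. The surrogates are then fixed, and the $\xi_{n,h}$ are independent and centered.

Sum over $h$ and expand the square in $\widehat{\mathcal R}$. With probability at least $1-\delta/2$, for all $\theta\in\Theta$,
$$
\mathcal E(\theta)\le\|\Phi(\theta)-\Phi^\star\|_N^2+\omega,\qquad
\Big|\widehat{\mathcal R}(\theta)-\|\xi\|_N^2-\|\widetilde\Phi(\theta)-\Phi^\star\|_N^2\Big|\le\omega, \tag{11}
$$
where $\omega\lesssim HL^2B^2\gamma^2$.

Assume (2) and (11), and fix $\eta\in\Pi_0$. By Proposition 2, each $\theta$ has twins $\theta',\theta''$ with the same values against $\eta$ and
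$$
\|\widetilde\Phi(\theta')-\Phi(\theta)\|_N\le\zeta,\qquad\|\Phi(\theta'')-\widetilde\Phi(\theta)\|_N\le\zeta,
$$
where $\zeta^2\lesssim HL^2B^2\gamma^2$. Choose $c_1$ so that $\beta\ge\zeta^2+2\omega$.

**The confidence set contains a twin of the truth.** By (11), $\inf\widehat{\mathcal R}\ge\|\xi\|_N^2-\omega$. The twin $(\theta^\star)'$ has risk at most $\|\xi\|_N^2+\zeta^2+\omega$. It therefore belongs to $\mathcal C$.

**Every member has a twin with small loss.** Let $\theta\in\mathcal C$. Comparing its risk with that of $(\theta^\star)'$ and using (11) gives
$$
\|\widetilde\Phi(\theta)-\Phi^\star\|_N^2\le\zeta^2+2\omega+\beta\le2\beta .
$$
Thus $\mathcal E(\theta'')\le4\beta+2\zeta^2+\omega\le6\beta$, and $\theta''\in\Theta_s$.

Twins have the same gap at $\eta$. Hence, for every $\eta\in\Pi_0$,
$$
\operatorname{Gap}(\eta)\le\sup_{\theta\in\mathcal C}\operatorname{Gap}_\theta(\eta)\le\sup_{\theta\in\Theta_s}\operatorname{Gap}_\theta(\eta).
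$$
The choice of $\widehat\eta$ gives the first inequality of the theorem. The second follows because $|J_\theta(\pi;\eta)-J(\pi;\eta)|\le\sqrt{s\,\kappa(\eta;s)}$ for all $\pi$ and all $\theta\in\Theta_s$. ∎

### A.5 Proofs of the lower bounds

Draw $\sigma\in\{\pm1\}$ and $v\in\{\pm1\}^M$ independently and uniformly. It suffices to prove each bound on average over this draw. For a policy $\eta$, define
$$
\bar a(x)=\mathbb E_\eta[a\mid x],\qquad\bar b=\mathbb E_\eta b,\qquad t(\eta)=v^\top\bar a/M.
$$
The next state is constant in all of these games.

**Proof of Theorem 2.** Use the game (4) with
$$
\alpha^4=\min\Big\{1,\frac{M}{100N(K+1)^2}\Big\}.
$$
Under $\eta$, the representation is $\sigma\alpha/4+t(\eta)/2$. The reward is therefore $\frac12+\frac{\alpha\sigma b}{2\pi}\cos(\pi t(\eta)/\alpha)$. Consequently,
$$
|t(\eta)|\le\alpha/3\ \text{ and }\ \sigma\bar b\le0\quad\Longrightarrow\quad\operatorname{Gap}(\eta)\ge\frac\alpha{4\pi}. \tag{12}
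$$

*Logging and coverage.* In episode $n$, all agents use one uniformly random sign $b_n$. They draw $a$ with conditional mean $t_nv(x)$. Here $t_n$ is independent of $b_n$ and equals $0,\alpha,-\alpha$ with probabilities $\frac12,\frac14,\frac14$.

Let $\eta_\pm$ draw $a$ uniformly and play $b=\pm1$, and let $\Pi_0=\{\eta_+,\eta_-\}$. Then $\eta_\sigma$ is an equilibrium and is logged with probability $1/4$. At this population, the reward error of any model has the same absolute value $\Delta$ at every state–action pair. Value errors are at most $\Delta$, and $\mathcal L\ge\Delta^2/4$. So $\kappa\le4$.

*A second-moment bound.* An episode is equivalent to $b_n$, the sign $o_n=\sigma\cos(\pi t_n/\alpha)$, and $K+1$ pairs $(x_i,a_i)$. Let $\mathbb P_0$ make all of these independent and uniform. The likelihood ratio of one episode is $1$ if $o_n=\sigma$. Otherwise it is
$$
\frac12\prod_{i=0}^K\big(1+\alpha a_iv(x_i)\big)+\frac12\prod_{i=0}^K\big(1-\alpha a_iv(x_i)\big).
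$$

Fix $\sigma$, and let $\Lambda_v$ be the likelihood ratio of the whole data set. Let $v'$ be an independent copy of $v$, and put $Z=v^\top v'/M$. Then
$$
\mathbb E_0\Lambda_v\Lambda_{v'}
=\Big[\frac12+\frac{(1+\alpha^2Z)^{K+1}+(1-\alpha^2Z)^{K+1}}4\Big]^N
\le\cosh^N\!\big((K+1)\alpha^2Z\big)\le e^{MZ^2/200}.
$$
The even moments of $\sqrt MZ$ are at most those of a standard Gaussian. Therefore
$$
\mathbb Ee^{MZ^2/200}\le0.99^{-1/2}<1.006,\qquad\mathbb E\big[Z^2e^{MZ^2/200}\big]\le\frac2M. \tag{13}
$$

*The learner cannot find $\sigma$.* By (13), the data law given either value of $\sigma$ has $\chi^2$-divergence below $0.006$ from $\mathbb P_0$. Its total variation distance from $\mathbb P_0$ is thus below $0.04$. Hence the output satisfies $\sigma\bar b\le0$ with probability at least $0.46$.

*The learner cannot align with $v$.* Include the learner's random seed in the data. Using $|\bar a|^2\le M$ and (13),
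$$
\begin{aligned}
\mathbb E\,t(\widehat\eta)^2
&=M^{-2}\,\mathbb E_0\big[\bar a^\top\mathbb E_v[\Lambda_vvv^\top]\,\bar a\big]
\le M^{-1}\Big(\mathbb E_0\big\|\mathbb E_v[\Lambda_vvv^\top]\big\|_F^2\Big)^{1/2}\\
&=\Big(\mathbb E_{v,v'}\big[Z^2\,\mathbb E_0\Lambda_v\Lambda_{v'}\big]\Big)^{1/2}\le\sqrt{2/M}.
\end{aligned}
$$
By Markov's inequality, $\mathbb P(|t(\widehat\eta)|>\alpha/3)\le9\sqrt{2/(M\alpha^4)}$. The hypothesis $NK^2\le c_0M^2$ implies $M\alpha^4\ge\min\{c_0^{-1/2},1/(400c_0)\}$. For small $c_0$, this probability is therefore at most $0.1$.

So (12) applies with probability at least $0.36$. Since $(K+1)^2\le4K^2$ and $4\pi\cdot400^{1/4}<60$, the theorem follows. ∎

**Proof of Proposition 3.** Let $\eta_v$ play $a=v(x)$ with uniform $b$, and let $\Pi_0=\{\eta_v:v\in\{\pm1\}^M\}$.

For the first family, take $f^\star=av(x)$ and the two heads $r_\sigma=\frac12+\frac14\sigma b(1-m)$ for $|m|\le1$. Every episode is played by $\eta_v$. Then $m=1$ and all rewards equal $1/2$, so $\eta_v$ is an equilibrium. Reward errors at this population again have constant absolute value, so $\kappa\le1$. For any policy,
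$$
\operatorname{Gap}(\eta)=\tfrac14\big(1-t(\eta)\big)(1-\sigma\bar b).
$$
The sign $\sigma$ is independent of $v$ and the data jointly. Given the data, $v$ is uniform on the unobserved states, so $\mathbb E\,t(\widehat\eta)\le N(K+1)/M\le1/2$. The expected gap is at least $1/8$.

For the second family, take the heads $r_v=(1+av(x))/2$ and log the uniform policy. The policy $\eta_v$ is an equilibrium. A head that is wrong on a fraction $p$ of the states has loss $p$ and value error at most $p$, so $\kappa\le1$. The snapshots are independent of $v$, and the rewards reveal at most $N$ of its coordinates. Since $\operatorname{Gap}(\eta)=(1-t(\eta))/2$, the expected gap is at least $(1-N/M)/2\ge1/4$. ∎

### A.6 Reference laws and softmax policies

**Reference laws.** By continuity and the floor $\tau$, transition supports do not depend on $m$, as Makkar et al. (2026) observe. If the heads share these supports, at most $|\mathcal A|^{h+1}\tau^{-h}$ pairs are reachable at stage $h$ from a given initial state. Draw the initial state, and then draw a uniform reachable pair. The equal mixture of this law with the uniform law on $\mathcal Y$ satisfies Assumption 2 with the stated constant. For $H=1$, no transition is involved.

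**Softmax policies.** Let $Q^{g,z}$ be the optimal action-value function of the MDP $(g,z)$. For $t\in(0,1]$, put
$$
\eta_h^{g,z}(a\mid x)\propto\exp\big(Q_h^{g,z}(x,a)/t\big).
$$
This policy is $O(H^2L/t)$-Lipschitz in $z$, so the class has $\Gamma\le\log|\mathcal G|+O(dH(\ell+\log(1/t)))$.

Given a model $(f,g)$, map $z$ to the stagewise projection of $(\nu_h^{g,z,\eta^{g,z}}f_h)_h$ onto the ball of radius $B$. Brouwer's theorem gives a fixed point $z$. The population policy $\eta^{g,z}$ then induces exactly the MDP $(g,z)$. In that MDP the softmax loses at most $t\log|\mathcal A|$ per stage, so its gap is at most $tH\log|\mathcal A|$. ∎
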